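# Counterfactual Regret Minimization and Domination Without Reach Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Regret Minimization (CFR) is known to avoid iteratively strictly dominated actions, but only if the opponents keep reaching every information set involved in the elimination. We show how to dispense with this assumption in finite games with perfect recall.

For unmodified CFR, the assumption is unnecessary along the path of play in two-player zero-sum games. The same holds when at most two players move in each play and the dominance margins exceed the game's departure from constant sum. This threshold is tight.

For arbitrary games, we give a randomized variant of CFR with the same order of regret and cost per iteration. Almost surely, after finitely many iterations, it avoids at every information set all actions removed by simultaneous iterated elimination. The variant contains a slow search. We show that no polynomial-time algorithm meets the same guarantee unless P = NP, and that avoiding iteratively dominated actions even along the path of play is as hard as detecting a planted clique.

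## 1 Introduction

Counterfactual Regret Minimization (CFR) (Zinkevich et al. 2008) computes strategies for extensive-form games through repeated self-play. Its equilibrium guarantee covers two-player zero-sum games, yet it is widely used beyond them. To account for its success, Gibson introduced strictly dominated actions in *Counterfactual Regret Minimization and Domination in Extensive-Form Games*. Theorem 2 of that paper states that CFR avoids iteratively strictly dominated actions.

The theorem assumes that the opponents reach each relevant information set, with probability bounded below, on a constant fraction of iterations. This is a condition on the run rather than on the game, and it fails easily because CFR abandons actions that look bad. The extended treatment (Gibson 2013, Theorem 3) retains the condition and suggests that it is necessary.

In this paper, we remove it. Theorem 1 does so for unmodified CFR, along the path of play, in pairwise games that are close enough to constant-sum. Theorem 2, our main result, does so in every game by adding a vanishing perturbation, guided by a random search, to the regret update. Theorem 3 shows that ordinary trembles suffice when the elimination makes no inference about earlier moves. Theorem 4 gives computational barriers to a fast version of Theorem 2.

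Iterated dominance under learning has mostly been studied in normal form, where reach is not an issue (Viossat and Zapechelnyuk 2013; Wu, Xu, and Yao 2022; Wang et al. 2023). In extensive form, dominance of actions is a relative of conditional dominance (Shimoji and Watson 1998) and includes forward induction. Clark, Fudenberg, and He (2022) show that patient Bayesian learning need not respect forward induction. Earlier variants of CFR treat unreached information sets through trembles (Farina, Kroer, and Sandholm 2017) or consistent beliefs (Konicki, Chakraborty, and Wellman 2026), with equilibrium refinements as their goal. Ganzfried (2025) identifies dominated actions in polynomial time in two-player games when the acting player does not move again.

## 2 Background

All games are finite, have perfect recall, and give every chance move positive probability. Player $i$ has information sets $\mathcal I_i$, each player's utilities lie in an interval of length $\Delta$, and $|A|=\max_I|A(I)|$. We identify a behavioral strategy with the product distribution it induces on pure strategies.

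Let $\pi^\sigma(h)$ be the probability of history $h$ under profile $\sigma$, and let $\pi_i^\sigma(h)$ and $\pi_{-i}^\sigma(h)$ be the contributions of player $i$ and of everyone else, including chance. The opponents **reach** $I\in\mathcal I_i$ if $\pi^\sigma_{-i}(I):=\sum_{h\in I}\pi^\sigma_{-i}(h)>0$. Player $i$ **plays to** $I$ if $\pi_i^\sigma(I)$, the common value of $\pi_i^\sigma(h)$ over $h\in I$, is positive. The profile **takes** action $a$ at $I$ if
$$p^\sigma(I,a):=\sum_{h\in I}\pi^\sigma(ha)>0 .$$

The **counterfactual value** of $I$ is
$$v_i(I,\sigma)=\sum_{z\in Z_I}u_i(z)\,\pi^\sigma_{-i}(z[I])\,\pi^\sigma(z[I],z),$$
where $Z_I$ contains the terminal histories through $I$, $z[I]$ is the prefix of $z$ in $I$, and $\pi^\sigma(h,z)$ is the probability of $z$ given $h$. For a nonnegative measure $\nu$ on pure opponent profiles, define $v_i(I,\sigma_i,\nu)$ and $\pi^\nu_{-i}(I)$ by linearity. A strategy is **optimal at $I$ against $\nu$** if it maximizes $v_i(I,\cdot,\nu)$.

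On iteration $t$, all players simultaneously compute the regrets
$$r_i^t(I,a)=v_i(I,\sigma^t_{i,(I\to a)},\nu_i^t)-v_i(I,\sigma_i^t,\nu_i^t),\tag{1}$$
where the subscript $(I\to a)$ forces $a$ at $I$. In CFR, $\nu_i^t=\sigma^t_{-i}$. With $R_i^T=\sum_{t\le T}r_i^t$, **regret matching** (Hart and Mas-Colell 2000) sets $\sigma^{T+1}(I,\cdot)$ proportional to the positive part $R_i^{T,+}(I,\cdot)$, and uniform when that vector is zero. The average strategy $\bar\sigma_i^T$ is realization-equivalent to the uniform mixture of $\sigma_i^1,\dots,\sigma_i^T$.

The **reach assumption** at $I$ asks for $\delta,\gamma>0$ such that, for all large $T$, at least $\gamma T$ of the first $T$ iterations have $\pi^{\sigma^t}_{-i}(I)\ge\delta$.

## 3 Theoretical Analysis

A **restriction** $C$ assigns a nonempty set $C(I)\subseteq A(I)$ to each information set. A $C$-strategy or $C$-profile uses only these actions.

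**Definition 1** *An action $a\in C(I)$ of player $i$ is **strictly dominated in $C$, with margin $\epsilon>0$,** if some $C$-profile of the opponents reaches $I$ and some strategy $\sigma_i'$ satisfies*
$$v_i(I,\sigma_i',s_{-i})-v_i(I,s_{(I\to a)})\ \ge\ \epsilon\,\pi^s_{-i}(I)\tag{2}$$
*for every pure $C$-profile $s$. A **removal sequence** $C_0,\dots,C_k$ starts with all actions, and each step deletes some actions that are strictly dominated in the current restriction. An action is **iteratively strictly dominated** if some removal sequence deletes it.*

Both sides of (2) are multilinear, so this is Gibson's notion. We make reachability explicit, since otherwise every action at an unreachable information set would be dominated vacuously. Lemma 1 shows that no action set becomes empty. All proofs are in the Appendix.

The **simultaneous sequence** $D_0,D_1,\dots$ deletes every strictly dominated action at each step. It arrives at its limit $D_\infty$ within $L:=\sum_I|A(I)|$ steps.

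We begin with CFR itself. Call a game **pairwise** if at most two players move along any terminal history. This includes two-player games, as well as polymatrix games in which chance secretly selects the pair that plays. Let $\kappa$ be the largest range of $u_i+u_j$, for $i\ne j$, over the terminal histories on which both $i$ and $j$ move.

**Theorem 1** *In a pairwise game, consider a removal sequence in which every deletion before the last step has margin greater than $\kappa$. For every action $(I,a)$ that it deletes, unmodified CFR satisfies*
$$\sum_{t=1}^\infty p^{\sigma^t}(I,a)<\infty\qquad\text{and}\qquad p^{\bar\sigma^T}(I,a)=O(1/T).$$
*In particular, this holds for every iteratively strictly dominated action of a two-player zero-sum game.*

An opponent may keep a dominated action forever at an unreached information set. The margin condition ensures that such mistakes only make that part of the tree more attractive, so they cannot hide a profitable deviation. The following example marks the limits of the theorem.

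**Example 1** Fix $0<\eta<1/2$. Four moves are made in sequence, with perfect information:

1. Player 1 chooses Out, with payoffs $(0,0)$, or In.
2. Player 1 chooses Quit, with payoffs $(-1,1)$, or Play.
3. Player 2 chooses Stop, with payoffs $(-\eta,\eta)$, or Go.
4. Player 2 chooses Good, with payoffs $(\eta,1-\eta)$, or Bad, with payoffs $(1,-1)$.

Here $\kappa=1$. Stop and Bad are dominated with margin $1-2\eta$, after which Out is dominated. Under the uniform profile, however, In has negative value for player 1, and Go is worth $-\eta/2<\eta$ to player 2. Thus $\sigma^2$ plays Out and Stop. From then on, player 2's regrets never change and In is worth at most $-\eta$. CFR plays Out forever.

Hence $\kappa$ cannot be replaced by $c\kappa$ for any $c<1$. Adding a third player who absorbs the payoffs gives a zero-sum game on which CFR fails. Changing the payoffs of Good to $(\eta-1,1-\eta)$ gives a two-player zero-sum game in which CFR again keeps Out and the dominated action Stop. So Theorem 1 cannot be extended off the path of play.

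General games therefore require a change to the algorithm. We add a **probe** profile $\tau^t$ with weight $\lambda_t\le t^{-1/2}$, and in (1) we use
$$\nu_i^t=\sigma^t_{-i}+\lambda_t\tau^t_{-i}.$$
Regret matching is unchanged, and no action is ever forbidden.

**Ranked probes** use nested restrictions $B_0,\dots,B_{L-1}$, which initially allow all actions. On iteration $t$, set $\ell=t\bmod L$, let $\tau^t(I,\cdot)$ be uniform on $B_\ell(I)$, and let $\lambda_t=t^{-1+\ell/(2L)}$. An unexpected information set is thus explained mainly by the highest-ranked play that reaches it, following the best rationalization principle of Battigalli (1996).

The restrictions come from a background search in passes $q=2,3,\dots$. Pass $q$ sets $m=\lceil\sqrt{\ln q}\,\rceil$, lets $E_0$ allow all actions, and does the following for $\ell=0,\dots,L-2$:

1. Run $q$ trials. Each draws $m$ independent uniform pure $E_\ell$-profiles $s^1,\dots,s^m$.
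2. In each trial, let $\nu$ put unit mass on each of $s^1_{-i},\dots,s^m_{-i}$. An action $a\in E_\ell(I)$ of player $i$ *succeeds* if $W:=\pi^\nu_{-i}(I)>0$ and
$$\sum_{j=1}^m v_i(I,s^j_{(I\to a)})\ \ge\ \max_{\sigma_i'}v_i(I,\sigma_i',\nu)-\frac{W}{\sqrt m}.$$
3. Let $E_{\ell+1}(I)$ contain the actions that succeed in some trial. If there are none, let $E_{\ell+1}(I)=E_\ell(I)$.

When the pass ends, each $B_\ell$ is replaced by $E_\ell$. The search processes one sampled profile per iteration, and nested restrictions can be stored as one rank per action. The algorithm therefore uses $O(1)$ tree traversals per iteration and stores $O(1)$ numbers per action. Each player uses only their own utilities.

**Theorem 2** *In any finite game with perfect recall, CFR with ranked probes almost surely has an integer $T_0$ such that, for all $T\ge T_0$:*

*(i) $\sigma^T(I,a)=0$ for every information set $I$ and every $a\notin D_\infty(I)$;*

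*(ii) $p^{\sigma^T}(I,a)=0$ and $p^{\bar\sigma^T}(I,a)=O(T_0/T)$ for every iteratively strictly dominated action, whatever the order of removal.*

*Moreover, against arbitrary opponent strategies and probes, and for all $T$,*
$$\max_{\sigma_i'}\sum_{t=1}^T\big(u_i(\sigma_i',\sigma^t_{-i})-u_i(\sigma^t)\big)\le 2\Delta\big(|\mathcal I_i|\sqrt{|A|}+1\big)\sqrt T.\tag{3}$$

Part (i) has to fix an order of removal. Suppose that two entry moves are both dominated by staying out, and an opponent must guess which was used. Deleting either move first makes the matching guess dominated, so both guesses are iteratively dominated.

The search is needed only for inferences about earlier moves. Call a deletion **backward** if (2) also holds for pure profiles that leave $C$ only at opponents' information sets containing a prefix of a history in $I$. Every deletion from $C_0$ is backward. So is every deletion in a perfect-information game, because a profile of this kind that reaches $I$ is a $C$-profile.

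**Trembling probes**, in the spirit of Selten (1975), use $\lambda_t=t^{-1/2}$. At each information set, $\tau^t$ follows $\sigma^t$, except that it plays uniformly with probability $\eta_t=1/\ln(t+2)$.

**Theorem 3** *Run CFR with trembling probes in any finite game with perfect recall. Suppose that each deletion in a removal sequence $C_0,\dots,C_k$ is backward or occurs at an information set satisfying the reach assumption. Then $\sigma^T$ is a $C_k$-profile for all large $T$. The bound (3) also holds.*

Finally, we show why a fast algorithm for all deletions should not be expected.

**Theorem 4** *Consider polynomial-time algorithms that take a two-player game tree with rational data and output a profile $\sigma$.*

*(i) If such an algorithm always ensures $\sigma(I,a)<1/2$ for all $I$ and all $a\notin D_2(I)$, then P = NP.*

*(ii) Suppose such an algorithm always ensures that play under $\sigma$ includes an iteratively strictly dominated action with probability less than $1/2$. Then a clique of size $\lceil n^{1/3}\rceil$ planted in $G(n,1/4)$ can be detected in polynomial time, with success probability tending to one.*

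The problem in (ii) is conjectured to be intractable. Known efficient methods need cliques of size $\Omega(\sqrt n)$ (Alon, Krivelevich, and Sudakov 1998).

## 4 Discussion

The reach assumption covers two separate difficulties. The first is that CFR stops learning where nobody goes, as in self-confirming equilibrium (Fudenberg and Levine 1993). This does no harm along the path of play under the conditions of Theorem 1, and trembles repair it in general. The second is deciding which opponent moves could plausibly lead to such an information set. This is computationally hard, and ranked probes handle it by what amounts to exhaustive search. We prove no useful bound on $T_0$, although the regret guarantee holds from the first iteration.

Our results concern strict dominance and exact counterfactual values. We have not treated weak dominance or sampled values. It also remains open whether the task in Theorem 4(ii) is NP-hard.

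## Appendix: Proofs

**Lemma 1** *Let $C$ be a term of a removal sequence, and let $\mu$ be a distribution over pure $C$-profiles of $i$'s opponents. Some pure $C$-strategy $s_i^*$ is optimal against $\mu$ at every $I\in\mathcal I_i$. If $\mu$ reaches $I$, then $s_i^*(I)$ is not strictly dominated in $C$. In particular, the next step of the sequence leaves every action set nonempty.*

*Proof.* Build $s_i^*$ from the leaves up. If $\mu$ does not reach $I$, all values there are zero, and we pick any action in $C(I)$. Otherwise, pick $a\in A(I)$ maximizing the value given the later choices. By perfect recall, the result is optimal at $I$.

Suppose $a$ were strictly dominated in $C'$, where $C'$ is $C$ or an earlier term. The later choices and the support of $\mu$ lie in $C\subseteq C'$. Averaging (2) over $\mu$ would then give a strictly better strategy, a contradiction. So $a$ has not been deleted and is not dominated in $C$. ∎

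The next lemma carries Lemma 1 of Viossat and Zapechelnyuk (2013) over to subtrees. It uses the regret decomposition of Zinkevich et al. (2008) and the persistence of positive regret (Hart and Mas-Colell 2001).

**Lemma 2** *Let player $i$ use (1) with measures $\nu^t$ of total mass at most 2. Fix $I\in\mathcal I_i$ and a set $Q$ of pure opponent profiles. Suppose that $M_T:=\sum_{t\le T}\pi^{\nu^t}_{-i}(I)\to\infty$ and that profiles outside $Q$ contribute $o(M_T)$ to this sum. If $s_i$ lies in the support of $\sigma_i^t$ infinitely often, then $s_i$ is optimal at $I$ against some distribution on $Q$ that reaches $I$.*

*Proof.* At each information set, regret matching gives $\langle R^{t-1,+},r^t\rangle=0$. In the Euclidean norm, this implies
$$\|R^{t-1,+}\|^2\le\|R^{t,+}\|^2\le\|R^{t-1,+}\|^2+\|r^t\|^2.$$
The left inequality follows from $\|R^{t-1,+}\|^2=\langle R^t,R^{t-1,+}\rangle\le\|R^{t,+}\|\,\|R^{t-1,+}\|$.

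If $R^{T,+}=0$, the left inequality shows that play has always been uniform. The entries of $R^T$ then sum to zero, so $R^T=0$. In all cases, actions used by $\sigma^{T+1}$ have nonnegative regret.

Write $J\succeq I$ if $J\in\mathcal I_i$ equals or follows $I$. For such $J$, we have $|r^t(J,b)|\le\Delta\pi^{\nu^t}_{-i}(I)\le2\Delta$. The right inequality therefore gives $R^T(J,b)\le\Delta\sqrt{2|A|M_T}$.

Induction from the leaves shows that, for every $\sigma_i'$,
$$\sum_{t\le T}\big(v_i(I,\sigma_i',\nu^t)-v_i(I,\sigma_i^t,\nu^t)\big)=\sum_{J\succeq I}\pi_i^{\sigma'}(I,J)\sum_b\sigma_i'(J,b)R^T(J,b),\tag{4}$$
where $\pi_i^{\sigma'}(I,J)$ is the probability of $i$'s own moves from $I$ to $J$. The right side is at most $|\mathcal I_i|\Delta\sqrt{2|A|M_T}$. It is nonnegative when $\sigma_i'=s_i$ lies in the support of $\sigma_i^{T+1}$. For such $T$ and every $\sigma_i'$,
$$\sum_{t\le T}\big(v_i(I,\sigma_i',\nu^t)-v_i(I,s_i,\nu^t)\big)\le|\mathcal I_i|\Delta\sqrt{2|A|M_T}.$$

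Restrict $M_T^{-1}\sum_{t\le T}\nu^t$ to the finitely many pure profiles that reach $I$. These measures have $\pi_{-i}(I)=1$, so they are bounded. Any limit point along the above $T$ is nonzero, is supported on $Q$, and makes $s_i$ optimal at $I$. Normalizing it proves the lemma. ∎

Let $H(C)$ be the set of histories that have positive probability under some $C$-profile. The following is an analogue, for actions, of the order independence theorem of Chen and Micali (2013).

**Lemma 3** *If $C$ is a term of any removal sequence, then $H(D_\infty)\subseteq H(C)$.*

*Proof.* Let $\Gamma(C)$ be the game restricted to $H(C)$. A *cut* removes one strictly dominated action from a game, together with everything below it.

First, if $I$ meets $H(C)$, then $a\in C(I)$ is strictly dominated in $C$ exactly when it is strictly dominated in the game $\Gamma(C)$. The only difference is that the second condition requires $\sigma_i'$ to be a $C$-strategy. If no $C$-strategy dominates $a$, the minimax theorem gives a distribution over pure $C$-profiles reaching $I$ under which the left side of (2) has nonpositive mean for every $C$-strategy $\sigma_i'$. By Lemma 1, the same then holds for every strategy.

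Second, suppose $a$ and $b$ are both strictly dominated in some game. After $a$ is cut, either $b$ has disappeared or it is still strictly dominated. Indeed, (2) persists on the smaller set of profiles, and the first observation applies to this one-step sequence. Removing both actions, in either order, yields the same game. By Newman's lemma (a terminating, locally confluent reduction has a unique irreducible result), every maximal chain of cuts ends at the same game.

By these two observations, each step of a removal sequence acts on $\Gamma(\cdot)$ as a chain of cuts, and $\Gamma(D_\infty)$ admits no cut. Hence $\Gamma(C)$ can be cut down to $\Gamma(D_\infty)$. ∎

### Proof of Theorem 1

Let $P_j$ be the nonempty set of pure strategies with $\sum_t\sigma_j^t(s_j)=\infty$, and let $P=\prod_jP_j$. The total weight that $\sigma_j^1,\sigma_j^2,\dots$ place outside $P_j$ is finite. Both conclusions therefore follow if no profile in $P$ takes a deleted action.

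Suppose otherwise. Choose $s\in P$ taking an action $(I,a)$ that is deleted at the earliest possible step. Let $i$ be the player at $I$, and let $C$ be the restriction just before that step. Then
$$\text{every action taken by a profile in }P\text{ lies in }C.\tag{5}$$

*Step 1: $s_i$ is a best response.* The profile $s$ leads to some $h\in I$, and at most one opponent moves along $h$. By the definition of $P$, we have $\sum_t\pi^{\sigma^t}_{-i}(h)=\infty$. Lemma 2 with $Q=P_{-i}$ makes $s_i$ optimal at $I$ against a distribution $\mu$ on $P_{-i}$ that reaches $I$.

Let $y_j$ be a behavioral strategy realization-equivalent to the $j$th marginal of $\mu$. Choose it within $C$ at the information sets that it does not play to. Each terminal history through $I$ involves at most one opponent. So $y=(y_j)_{j\ne i}$ reaches $I$, and $s_i$ is optimal at $I$ against $y$.

Call an information set of opponent $j$ *live* if some profile in $P_{-j}$ reaches it. The earlier information sets of $j$ on the way to a live one are live. By (5), $y$ uses only actions in $C$ at live sets. A *variant* is an opponent profile that agrees with $y$ at all live sets.

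*Step 2: all variants look alike to $s_i$.* Let $\hat s_i$ be a pure $C$-strategy that agrees with $s_i$ wherever $s_i$ stays in $C$. Let $y'$ be any variant. We claim that play under $(\hat s_i,y')$ meets only live sets of the opponents, and only sets of $i$ at which $\hat s_i=s_i$.

We show by induction that every history $h$ of positive probability also has positive probability under some $(s_i,s'_{-i})\in P$. Chance moves preserve this property. If $i$ moves at $h$, then (5) shows that $\hat s_i$ and $s_i$ agree there. If opponent $j$ moves at $h$, the information set is live, so $y_j'$ agrees with $y_j$ up to and including this move. Any positive-probability extension $hb$ is then consistent with some strategy in $P_j$, which we substitute for $s'_j$. This proves the claim.

Consequently, $(\hat s_i,y')$ and $(s_i,y)$ induce the same distribution of play. In particular, $\hat s_i$ plays to $I$, every variant reaches $I$, and $v_i(I,\hat s_i,y')=v_i(I,s_i,y)$.

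*Step 3: an auxiliary saddle point.* Let $X$ contain the $C$-strategies of $i$ that agree with $\hat s_i$ except at sets $J\succeq I$. Let $Y$ contain the variants that are $C$-profiles. In sequence form, both are nonempty polytopes. Since the game is pairwise, $f(x,y'):=v_i(I,x,y')$ is affine in each argument. Let $(x^*,y^*)$ be a saddle point on $X\times Y$, with $x$ maximizing.

We have $\hat s_i(I)=a$, and $a$ is strictly dominated in $C$. So some strategy does strictly better than $\hat s_i$ at $I$ against $y^*$. By Lemma 1, some member of $X$ does so too. Thus
$$f(x^*,y^*)>f(\hat s_i,y^*)=v_i(I,s_i,y).\tag{6}$$

*Step 4: the opponents' mistakes help $i$.* For $j\ne i$, let $c_j$ be the minimum of $u_i+u_j$ over the terminal histories on which both move. Set $u_j'=c_j-u_i$ on those histories and $u_j'=u_j$ elsewhere. Then $0\le u_j-u_j'\le\kappa$. Replacing each $u_j$ by $u_j'$ lowers every margin by at most $\kappa$, so the sequence up to $C$ remains a removal sequence.

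By Lemma 1, each opponent $j$ has a $C$-strategy that is optimal for $u'_j$ at every information set, against the other components of $(x^*,y^*)$. Let $\tilde y_j$ follow $y_j$ at live sets and this strategy elsewhere. Then $\tilde y\in Y$.

Consider a non-live set $J$ of player $j$ such that $y_j$ plays to $J$ and all earlier sets of $j$ on the way are live. By Step 2, under $x^*$ and any variant, every positive-probability history in $J$ passes through $I$. Only $i$ and $j$ move on such a history or after it, so $u_i=c_j-u_j'$ there. The terminal histories through $J$ therefore contribute
$$\pi_j^y(J)\big(c_j\,\pi_{-j}(J)-v_j'(J)\big)$$
to $f(x^*,\cdot)$, where $v_j'$ is the counterfactual value for $u_j'$. Here $\pi_{-j}(J)$ is the same for all variants, and $v_j'(J)$ depends on the variant only through $j$'s play from $J$ onward.

The variant $\tilde y$ maximizes every such $v_j'(J)$. All other terminal histories contribute equally under all variants. Hence
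$$f(x^*,y)\ge f(x^*,\tilde y)\ge f(x^*,y^*).$$
Together with (6), this contradicts the optimality of $s_i$ against $y$. ∎

### Proof of Theorem 2

*The search is eventually correct.* Suppose that $E_\ell=D_\ell$ during pass $q$, and fix $I$. If no $D_\ell$-profile of the opponents reaches $I$, no action succeeds, and $E_{\ell+1}(I)=D_{\ell+1}(I)$. Assume now that $I$ is reachable.

If $a$ is dominated in $D_\ell$ with margin $\epsilon$, summing (2) over the sample shows that $a$ cannot succeed once $1/\sqrt m<\epsilon$.

Suppose instead that $a\in D_\ell(I)$ is not dominated. The minimax theorem gives a distribution $\mu$ over pure $D_\ell$-profiles reaching $I$ under which the left side of (2) has nonpositive mean for every $\sigma_i'$. Let $N$ be the number of pure profiles in the game. Choose a list of $m$ profiles from the support of $\mu$ in which the count of each $s$ is within 1 of $m\mu(s)$.

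Over this list, the left side of (2) sums to at most $N\Delta$, while $W\ge cm$ for a constant $c>0$ of the game. So the list makes $a$ succeed when $q$ is large. A trial draws the list with probability at least $N^{-m}$, which exceeds $q^{-1/2}$ for large $q$. Thus $a$ fails all $q$ trials with probability at most $e^{-\sqrt q}$.

By a union bound over levels and actions, a late pass $q$ outputs an incorrect restriction with probability at most $L^2e^{-\sqrt q}$. By the Borel–Cantelli lemma, almost surely $B_\ell=D_\ell$ for all $\ell<L$ from some iteration on. Fix such a run.

*Elimination.* We show by induction on $\ell\le L$ that $\sigma^t$ is eventually a $D_\ell$-profile. The case $\ell=0$ is trivial. Assume the claim for some $\ell<L$, let $a\in D_\ell(I)\setminus D_{\ell+1}(I)$, and let $Q$ contain the opponents' pure $D_\ell$-profiles.

Let $\Lambda_\ell(T)$ be the total weight of the level-$\ell$ probes up to iteration $T$. It is $\Theta(\log T)$ for $\ell=0$ and $\Theta(T^{\ell/(2L)})$ otherwise. These probes eventually reach $I$ with a fixed positive probability, so $M_T=\Omega(\Lambda_\ell(T))\to\infty$. Apart from finitely many iterations, profiles outside $Q$ arise only from probes of lower level. Their total weight is $o(\Lambda_\ell(T))$, so Lemma 2 applies.

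If $\sigma^t(I,a)>0$ infinitely often, then some pure $D_\ell$-strategy choosing $a$ at $I$ lies in the support infinitely often. By Lemma 2, it is optimal at $I$ against a distribution on $Q$ reaching $I$. This contradicts (2) and completes the induction. Since $D_L=D_\infty$, part (i) follows.

By Lemma 3, no $D_\infty$-profile takes an iteratively strictly dominated action. Each average strategy is realization-equivalent to a mixture with weight at most $T_0/T$ outside the $D_\infty$-strategies. This proves (ii).

*Regret.* We always have $M_T\le2T$, so every local regret is at most $2\Delta\sqrt{|A|T}$. Summing (4) over the first information sets of player $i$ bounds the regret against $\nu_i^1,\dots,\nu_i^T$ by $2\Delta|\mathcal I_i|\sqrt{|A|T}$. Dropping the probes changes this quantity by at most $\Delta\sum_{t\le T}\lambda_t\le2\Delta\sqrt T$. This proves (3). ∎

### Proof of Theorem 3

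The proof of (3) used only $\lambda_t\le t^{-1/2}$. For elimination, assume inductively that $\sigma^t$ is eventually a $C_\ell$-profile, and let $(I,a)$ be deleted in the next step. As above, it suffices to verify the hypotheses of Lemma 2 for a set $Q$ of opponent profiles against which (2) holds for all $C_\ell$-strategies of $i$.

If $I$ satisfies the reach assumption, let $Q$ contain the $C_\ell$-profiles. Then $M_T=\Omega(T)$, and profiles outside $Q$ contribute $O(\sqrt T)$.

If the deletion is backward, let $Q$ contain the profiles that leave $C_\ell$ only at sets containing a prefix of a history in $I$. In a tree of depth $d$, we have $M_T=\Omega(\sum_{t\le T}t^{-1/2}\eta_t^d)\to\infty$. At any other opponent set $J$, the choice $s(J)$ does not affect $\pi^s_{-i}(I)$. Under $\tau^t$, this choice is independent of all others, and it eventually leaves $C_\ell(J)$ with probability at most $\eta_t$. So profiles outside $Q$ account for an $O(\eta_t)$ fraction of the reach on iteration $t$. Since $\eta_t\to0$, they contribute $o(M_T)$. ∎

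### Proof of Theorem 4

Take a graph on a set $V$ of $n$ vertices, a subset $U\subseteq V$, and thresholds $\theta_w>0$ for $w\in U$. Define a game as follows.

1. Player 1 chooses Out, with payoffs $(0,0)$, or a vertex $w\in U$.
2. Chance draws $(w_1,w_2)\in V^2$ uniformly. Unless both are neighbors of $w$, the game ends with payoffs $(-\theta_w,0)$.
3. Player 1 sees $w_1$ but not $w_2$, and accepts or rejects.
4. Player 2 sees only the unordered pair $\{w,w_2\}$ and names one of its members.

Player 2 receives 1 for naming $w$ and 0 otherwise. Player 1 receives $-\theta_w$, plus $n^2c(w_1,w_2)$ if player 1 accepted and player 2 named $w_2$. Here $c$ is $1$ for equal vertices, $0$ for adjacent vertices, and $-n$ otherwise. The game has polynomial size and perfect recall.

Fix pure strategies. Let $X_w$ contain the neighbors of $w$ that player 1 accepts after choosing $w$. Let $Y_w$ contain the neighbors $w_2$ that player 2 names at $\{w,w_2\}$. Choosing $w$ gives player 1
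$$|X_w\cap Y_w|-n\cdot\#\{(w_1,w_2)\in X_w\times Y_w:\ w_1\ne w_2\text{ and nonadjacent}\}-\theta_w.\tag{7}$$
Let $\omega_w$ be the size of the largest clique among the neighbors of $w$. If $X_w\cap Y_w$ is not a clique, the penalty exceeds the reward. So the maximum of (7) is $\omega_w-\theta_w$, and Out strictly dominates $w$ whenever $\omega_w<\theta_w$.

*Part (i).* Take two instances $(G_0,k_0)$ and $(G_1,k_1)$ of Clique with $k_0,k_1\ge2$. To their disjoint union, add adjacent vertices $g_0,g_1$, and join $g_b$ to all of $G_b$. Set $U=\{g_0,g_1\}$ and $\theta_{g_b}=k_b$.

Suppose that instance $b$ is positive and the other is negative. The first step deletes $g_{1-b}$. It keeps $g_b$, because a profile maximizing (7) for $g_b$ gives player 1 the highest expected payoff in the game. After the second step, naming $g_{1-b}$ at $\{g_0,g_1\}$ has been deleted. The algorithm's output therefore names $g_b$ there with probability above $1/2$.

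We can thus select a positive instance from any pair that contains one. Following Selman (1979), this decides Clique by self-reduction. For any vertex $w$, the instance $(G,k)$ is positive exactly when $(G-w,k)$ or $(G[N(w)],k-1)$ is positive, where $N(w)$ is the neighborhood of $w$. We select one of the two and repeat, solving instances with $k\le2$ or with no vertices directly.

*Part (ii).* Let $k=\lceil n^{1/3}\rceil$, $U=V$, and $\theta_w=k/3$ for all $w$. With probability tending to one, $G(n,1/4)$ has no clique larger than $2\log_2n$. Without a planted clique, every vertex is then dominated, so the output plays Out with probability above $1/2$.

Now suppose a clique $K$ of size $k$ is planted. By Hoeffding's inequality and a union bound, with probability tending to one every $w\notin K$ has at most $0.3k$ neighbors in $K$. Together with the clique bound on $V\setminus K$, this gives $\omega_w\le0.3k+2\log_2n<k/3$. We remove actions in three steps.

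First, delete player 1's choices of vertices outside $K$. Second, at each edge $\{w,w_2\}$ with $w\in K$ and $w_2\notin K$, delete the action naming $w_2$. This action is dominated because the information set is now reached only through $w$.

Third, let player 1 choose $w\in K$ uniformly and accept exactly the members of $K$. Against any remaining pure strategy of player 2, we have $Y_w\subseteq K$ for all $w\in K$, so (7) carries no penalty. Each edge inside $K$ contributes to $Y_w$ for exactly one of its endpoints $w$. Player 1's expected payoff is therefore
$$\frac1k\binom k2-\frac k3=\frac{k-3}{6}>0.$$
Thus Out is iteratively strictly dominated, and the output plays it with probability below $1/2$. The probability of Out distinguishes the two cases. ∎

## References

Alon, N.; Krivelevich, M.; and Sudakov, B. 1998. Finding a large hidden clique in a random graph. *Random Structures and Algorithms* **13**:457–466.

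Battigalli, P. 1996. Strategic rationality orderings and the best rationalization principle. *Games and Economic Behavior* **13**:178–200.

Chen, J., and Micali, S. 2013. The order independence of iterated dominance in extensive games. *Theoretical Economics* **8**:125–163.

Clark, D.; Fudenberg, D.; and He, K. 2022. Observability, dominance, and induction in learning models. arXiv:2201.00776.

Farina, G.; Kroer, C.; and Sandholm, T. 2017. Regret minimization in behaviorally-constrained zero-sum games. In *ICML*.

Fudenberg, D., and Levine, D. K. 1993. Self-confirming equilibrium. *Econometrica* **61**:523–545.

Ganzfried, S. 2025. Dominated actions in imperfect-information games. arXiv:2504.09716.

Gibson, R. Counterfactual regret minimization and domination in extensive-form games. University of Alberta.

Gibson, R. 2013. Regret minimization in non-zero-sum games with applications to building champion multiplayer computer poker agents. arXiv:1305.0034.

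Hart, S., and Mas-Colell, A. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* **68**:1127–1150.

Hart, S., and Mas-Colell, A. 2001. A general class of adaptive strategies. *Journal of Economic Theory* **98**:26–54.

Konicki, C.; Chakraborty, M.; and Wellman, M. P. 2026. Computing perfect Bayesian equilibria, with application to empirical game-theoretic analysis. arXiv:2602.15233.

Selman, A. L. 1979. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory* **13**:55–65.

Selten, R. 1975. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* **4**:25–55.

Shimoji, M., and Watson, J. 1998. Conditional dominance, rationalizability, and game forms. *Journal of Economic Theory* **83**:161–195.

Viossat, Y., and Zapechelnyuk, A. 2013. No-regret dynamics and fictitious play. *Journal of Economic Theory* **148**:825–842.

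Wang, Y.; Kong, D.; Bai, Y.; and Jin, C. 2023. Learning rationalizable equilibria in multiplayer games. In *ICLR*.

Wu, J.; Xu, H.; and Yao, F. 2022. Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms. In *COLT*.

Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2008. Regret minimization in games with incomplete information. In *Advances in Neural Information Processing Systems 20*.
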